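\documentclass[]{article}

\title{Dominant-Strategy Bilateral Trade at Fixed Prices\\
Loses an Exponential Factor, even with Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amsmath,amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Add}{\mathrm{Add}}

\begin{document}
\maketitle

\begin{abstract}
A buyer and a seller may trade $M$ kinds of goods at exogenously fixed positive
prices. Segal-Halevi and Hassidim (2017) showed that, with a unit-demand buyer,
a dominant-strategy mechanism can guarantee only $1/M$ of the gain of the best
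trade acceptable to both agents. They asked for the corresponding bound when
bundles are traded and valuations are gross-substitute, submodular or subadditive.

We prove that the answer is exactly $1/(2^M-1)$ for all three classes, even for
randomized mechanisms and even if the seller is known to be additive. When both
agents are additive it is exactly $1/2^{M-1}$. The latter bound also holds for
individually-rational mechanisms that use side payments without running a deficit.

We also study Bayesian incentive-compatibility, with independent finitely-supported
priors, interim individual-rationality and no side payments. There the best
guarantee is $\Theta(1/(M\log M))$ for additive, gross-substitute or submodular
agents, and $\Theta(2^{-M})$ when both agents may have arbitrary subadditive valuations.
\end{abstract}

\section{Introduction}
A seller owns $M$ different goods, and each good has a price that was set from
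outside. A buyer may purchase any bundle at the sum of its prices. Valuations are
private and utilities are quasi-linear in money. A bundle is \emph{feasible} if
neither agent loses by trading it, and its \emph{gain-from-trade} (GFT) is the
sum of the two agents' gains. We want a mechanism, possibly randomized, with the
following properties:
\begin{itemize}
\item \emph{Individual rationality (IR)}: no agent loses in expectation.
\item \emph{Dominant-strategy incentive-compatibility (DSIC)}: no agent gains in
expectation by lying, whatever the other agent reports.
\item A large \emph{competitive ratio}: on every input, the expected GFT is at
least a given fraction of the GFT of the best feasible bundle.
\end{itemize}

With one good, a fixed price avoids the impossibility of \citet{MS83}, and the
ratio can be $1$. \citet{SH17} discovered that this fails with more goods. Their
main theorem says that when two agents with unrestricted utilities choose among
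$N$ options, the best ratio of a DSIC mechanism is $1/N$. For a unit-demand buyer,
whose options are the single goods, this gives $1/M$. For unrestricted valuations
on bundles it gives $1/(2^M-1)$. The second deduction needs a separate free
parameter for each bundle, so it leaves the following question open:
\begin{quote}
\emph{How much of the optimal gain can be guaranteed when the valuations have no
complementarities, that is, when they are gross-substitute, submodular or subadditive?}
\end{quote}
The same paper asks whether it helps to allow side payments without a deficit,
or to require only Bayesian incentive-compatibility (BIC).

We show that the loss in dominant strategies is exponential already for valuations
described by $M$ numbers. Our results are as follows.
\begin{enumerate}
\item If both agents are additive, the best ratio of a DSIC and IR mechanism is
exactly $1/2^{M-1}$. Side payments without a deficit do not improve it.
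\item If the agents are gross-substitute, submodular or subadditive, the best
ratio of a DSIC and IR mechanism without side payments is exactly $1/(2^M-1)$,
the same as for unrestricted valuations. This is so even if the seller is additive.
\item For BIC and interim-IR mechanisms without side payments, under independent
finitely-supported priors, the best ratio is $\Theta(1/(M\log M))$ for additive,
gross-substitute or submodular agents. It is $\Theta(2^{-M})$ when both agents
range over all subadditive valuations.
\end{enumerate}
The proofs also show that the $1/N$ theorem survives each of the two relaxations
separately (Remarks \ref{rem:money} and \ref{rem:bayes}).

The first two results are proved by embedding a one-parameter trading problem
in which every bundle has its own break-even point. For a single good and exact
budget balance, DSIC and IR mechanisms are essentially lotteries over posted
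prices \citep{HR87,CP16}, and that picture motivates our argument. It fails when
the designer may keep a surplus \citep{SW18,BNS26}. The closest technique is that
of \citet{BNS26}. They express the no-deficit condition as inequality
\eqref{eq:split} below, and rule out a constant fraction of the first-best GFT
for one good by showing that trade probability accumulates from short intervals
of values to long ones. Our Lemma \ref{lem:split} is an exact accumulation
statement for arbitrarily short intervals. For result 2 we show that a derivative
of the buyer's utility obeys the same inequality.

For several goods or units, there are characterizations of exactly budget-balanced
DSIC mechanisms by \citet{GGKLS19} (identical units) and \citet{HH21}
(deterministic mechanisms). We do not use a characterization. When BIC and
arbitrary payments are allowed together, \citet{BCWWX26} obtain half of the
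first-best GFT in multidimensional markets with independent priors. Their model
includes ours, with each bundle regarded as a trade and at most one trade
executed. So the exclusion of side payments in result 3 is necessary.

Section \ref{sec:model} gives the definitions. Sections \ref{sec:additive},
\ref{sec:gs} and \ref{sec:bayes} prove theorems about the agents' net utilities.
Section \ref{sec:bilateral} derives the three results on valuations and prices.

\section{Model}
\label{sec:model}
We use the cooperation model of \citet{SH17}, with restricted domains and optional
side payments. There are $N$ options and an additional null option $0$. A
\emph{utility vector} assigns a real number to each option and $0$ to the null
option. The buyer's vector $b$ lies in a known domain $D_B$, and the seller's
vector $s$ lies in a known domain $D_S$. Option $i$ is \emph{feasible} if
$b_i\geq0$ and $s_i\geq0$, and
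\[
OPT(b,s):=\max\{b_i+s_i : i\text{ is feasible}\}.
\]
We write $\one$ for the utility vector that equals $1$ on every non-null option.

\begin{example}
\label{exm:goods}
The seller holds the goods $\MM=\{1,\dots,M\}$, with prices $p_j>0$. The options
are the $N=2^M-1$ nonempty bundles, and the null option is $\emptyset$. The buyer
and the seller have monotone valuations $\beta$ and $\sigma$ that vanish on
$\emptyset$. With $p(T):=\sum_{j\in T}p_j$, their utility vectors are
\[
b(T)=\beta(T)-p(T),\qquad s(T)=p(T)+\sigma(\MM\setminus T)-\sigma(\MM).
\]
\end{example}

When the options are bundles, $\Add$ denotes the set of additive utility vectors
(with entries of any sign), and
\[
\Add^+:=\{v+\kappa\one : v\in\Add,\ \kappa\geq0\}.
\]

A \emph{mechanism} maps each pair of reports in $D_B\times D_S$ to a probability
vector $r$ over the options, including the null option, and to expected side
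payments $\pi_B,\pi_S$ made by the agents. The buyer's utility is $r\cdot b-\pi_B$,
the seller's utility is $r\cdot s-\pi_S$, and the gain is $G:=r\cdot(b+s)$.
Thus money kept by the designer counts towards the gain, which only strengthens
our upper bounds.

\begin{definition}
A mechanism is \emph{DSIC} if a true report maximizes each agent's utility for
every report of the other agent. It is \emph{IR} if a true report always yields
nonnegative utility. It is \emph{weakly budget-balanced (WBB)} if
$\pi_B+\pi_S\geq0$ always, and it has \emph{no side payments} if $\pi_B=\pi_S=0$
always. It has \emph{competitive ratio} $\alpha$ if truthful reports give
$G\geq\alpha\cdot OPT(b,s)$ for all $(b,s)\in D_B\times D_S$.
\end{definition}

Fixed prices restrict the utility vectors; for instance, $b(T)\geq-p(T)$. We
therefore use only vectors close to zero. A domain \emph{covers} a cone $C$ if it
contains all sufficiently short vectors of $C$. Multiplying all utilities and side
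payments by one positive constant preserves every property above. Hence, in a proof
that uses only a bounded part of a covered cone, we may assume that the domain
contains that part.

We need the standard envelope formula \citep{M81}.
\begin{lemma}
\label{lem:envelope}
In a DSIC mechanism, fix one agent's report, and let the other agent's vector be
$v+\tau u$, where $\tau$ ranges over an interval. Let $U(\tau)$ be this agent's
utility and let $x(\tau):=r\cdot u$, both under a true report. Then $x$ is
nondecreasing and $U(\tau')-U(\tau)=\int_\tau^{\tau'}x(t)\,dt$.
\end{lemma}
\begin{proof}
For $\tau<\tau'$, the two incentive constraints give
\[
(\tau'-\tau)\,x(\tau)\leq U(\tau')-U(\tau)\leq(\tau'-\tau)\,x(\tau').
\]
So $x$ is monotone, and summing over finer and finer partitions gives the integral.
\end{proof}

\section{Additive utilities}
\label{sec:additive}
Additive agents can evaluate two disjoint bundles separately. The following
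mechanism makes use of this.

\begin{example}
\label{exm:rp}
The \emph{Random-Partition (RP) mechanism} draws one of the $2^{M-1}$ unordered
pairs $\{T,\MM\setminus T\}$ uniformly at random. It trades each part of the pair
iff that part is feasible according to the reports. For additive agents it is DSIC
and IR, even after the pair is revealed. Every traded part has nonnegative gain,
and the optimal bundle is one of the parts with probability $1/2^{M-1}$. So RP has
competitive ratio $1/2^{M-1}$, and it has no side payments.
\end{example}

No other use of the reports or of money gives a better guarantee.

\begin{theorem}
\label{thm:additive}
Suppose there are $M$ goods and both domains cover $\Add$. If a DSIC, IR and WBB
mechanism has competitive ratio $\alpha$, then $\alpha\leq1/2^{M-1}$.
\end{theorem}

The next lemma is used both here and in Section \ref{sec:gs}. Think of
$h(\theta,\phi)$ as the weight of the interval $[\phi,\theta]$. The hypothesis says
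that cutting an interval at a uniformly random point does not increase the expected
total weight.

\begin{lemma}
\label{lem:split}
Let $h(\theta,\phi)$, for $0\leq\phi\leq\theta\leq c$, be bounded, nonnegative and
measurable in each variable separately. Suppose that for all $\phi<\theta$,
\begin{equation}
\label{eq:split}
(\theta-\phi)\,h(\theta,\phi)\ \geq\ \int_\phi^\theta\big(h(t,\phi)+h(\theta,t)\big)\,dt.
\end{equation}
Let $t_1,\dots,t_N\in(0,c)$ be distinct, and let $a_1,\dots,a_N\geq0$ satisfy
\[
\liminf_{\phi\uparrow t_i,\ \theta\downarrow t_i}h(\theta,\phi)\geq a_i
\qquad\text{for every } i.
\]
Then $h(c,0)\geq\sum_i a_i$.
\end{lemma}
\begin{proof}
Fix $\eps\in(0,1)$. Choose $\delta>0$, smaller than the distance between any two of
the $t_i$, such that $h(\theta,\phi)\geq(1-\eps)a_i$ whenever $\phi<t_i<\theta$ and
$\theta-\phi\leq\delta$. Define
\[
g(\theta,\phi):=(1-\eps)\sum_{i:\ \phi<t_i<\theta}a_i,\qquad e:=\max(g-h,\,0).
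\]
Then $e(\theta,\phi)=0$ whenever $\theta-\phi\leq\delta$. For all but finitely many
$t\in(\phi,\theta)$ we have $g(\theta,\phi)=g(t,\phi)+g(\theta,t)$. So $g$ satisfies
\eqref{eq:split} with equality, and therefore
\begin{equation}
\label{eq:error}
(\theta-\phi)\,e(\theta,\phi)\ \leq\ \int_\phi^\theta\big(e(t,\phi)+e(\theta,t)\big)\,dt.
\end{equation}

Suppose $e$ vanishes on all intervals of length at most $\ell$, where
$\ell\geq\delta$. Let $e^*<\infty$ be its supremum over intervals of length at most
$\ell+\delta/4$. If $\ell<\theta-\phi\leq\ell+\delta/4$, then each of the two terms
in the integrand of \eqref{eq:error} is at most $e^*$, and vanishes outside a set
of length at most $\delta/4$. Hence $\delta\cdot e(\theta,\phi)\leq\delta e^*/2$.
Taking the supremum gives $e^*\leq e^*/2$, so $e^*=0$.

After finitely many such steps we get $e(c,0)=0$, that is,
$h(c,0)\geq(1-\eps)\sum_i a_i$. Now let $\eps\to0$.
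\end{proof}

It follows that a two-dimensional space of utility vectors suffices to force the
mechanism to account for every option.

\begin{lemma}
\label{lem:plane}
Let $u,w$ be utility vectors that are positive on all $N$ non-null options, and
suppose the ratios $t_i:=w_i/u_i$ are distinct. Suppose both domains cover the
linear span of $u$ and $w$. If a DSIC, IR and WBB mechanism has competitive ratio
$\alpha>0$, then
\[
\alpha\cdot\sum_{i=1}^N u_i\ \leq\ \max_i u_i.
\]
\end{lemma}
\begin{proof}
Fix $c>\max_i t_i$. For $\theta,\phi\in[0,c]$, consider the profile
\[
b=\theta u-w,\qquad s=w-\phi u.
\]
Let $U(\theta,\phi)$ and $V(\theta,\phi)$ be the utilities of the buyer and the
seller at this profile, and let $x(\theta,\phi):=r\cdot u$. The gain is
$(\theta-\phi)\,x(\theta,\phi)$. By Lemma \ref{lem:envelope}, $x$ is monotone in
each variable, and for $\phi<\theta$,
\[
U(\theta,\phi)=U(\phi,\phi)+\int_\phi^\theta x(t,\phi)\,dt,\qquad
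V(\theta,\phi)=V(\theta,\theta)+\int_\phi^\theta x(\theta,t)\,dt.
\]
By IR, $U(\phi,\phi)\geq0$ and $V(\theta,\theta)\geq0$. By WBB, $U+V$ is at most
the gain. So $x$ satisfies \eqref{eq:split}.

If $\phi<t_i<\theta$, then option $i$ is feasible and its gain is
$(\theta-\phi)u_i$. The competitive ratio then gives $x(\theta,\phi)\geq\alpha u_i$.
By Lemma \ref{lem:split}, $x(c,0)\geq\alpha\sum_i u_i$. On the other hand,
$x\leq\max_i u_i$ since $r$ is a probability vector.
\end{proof}

We apply this to a particular pair of additive vectors. For a transcendental
number $K>1$, let
\begin{equation}
\label{eq:uw}
u(T):=\sum_{j\in T}K^j,\qquad w(T):=\sum_{j\in T}K^{2j}.
\end{equation}

\begin{lemma}
\label{lem:distinct}
The ratios $t_T:=w(T)/u(T)$ of the nonempty bundles are distinct.
\end{lemma}
\begin{proof}
Let $P_T(y):=\sum_{j\in T}y^j$. Suppose $t_S=t_T$. Then the rational function
$R:=P_S/P_T$ satisfies $R(K^2)=R(K)$. Since $K$ is transcendental, $R(y^2)=R(y)$
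identically. So $R$ takes the same value at $2,4,16,256,\dots$, and is constant.
Both polynomials are monic, hence $P_S=P_T$ and $S=T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:additive}]
Apply Lemma \ref{lem:plane} to the vectors \eqref{eq:uw}. Each good belongs to
$2^{M-1}$ bundles, so $\sum_T u(T)=2^{M-1}u(\MM)$, while $\max_T u(T)=u(\MM)$.
\end{proof}

\begin{remark}
\label{rem:money}
For $N$ options with unrestricted utilities, take $u=\one$ and $w_i=i$ in Lemma
\ref{lem:plane}. This gives $\alpha\leq1/N$. So the main theorem of \citet{SH17}
extends to DSIC, IR and WBB mechanisms with side payments.
\end{remark}

\section{Gross-substitute utilities}
\label{sec:gs}
When goods are substitutes, an agent's utility from one part of a partition depends
on whether the other part is traded. One can still offer a single bundle.

\begin{example}
\label{exm:ur}
The \emph{Uniform-Random (UR) mechanism} of \citet{SH17}, applied to bundles, draws
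a nonempty bundle uniformly and trades it iff it is reported feasible. On every
domain it is DSIC and IR, has no side payments, and has competitive ratio $1/(2^M-1)$.
\end{example}

UR becomes optimal once we add a single parameter to the buyer's utility: a bonus
for receiving at least one good.

\begin{theorem}
\label{thm:gs}
Suppose there are $M$ goods, $D_B$ covers $\Add^+$ and $D_S$ covers $\Add$. If a
DSIC and IR mechanism with no side payments has competitive ratio $\alpha$, then
$\alpha\leq1/(2^M-1)$.
\end{theorem}

We would like to apply Lemma \ref{lem:split} to the probability of trade. The
incentive constraints of additive agents do not control this probability, because
such agents care only about the marginal probability of each good. We use the bonus
to control it, and then let the bonus tend to zero.

Fix a mechanism as in the theorem, with $\alpha>0$. Take $u,w$ from \eqref{eq:uw}
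and $c>\max_T t_T$. For $\theta,\phi\in[0,c]$ and $\kappa\in[0,1]$, consider the profile
\[
b=\theta u-w+\kappa\one,\qquad s=w-\phi u.
\]
Define four functions of $(\theta,\phi)$ from the outcome $r$ at this profile:
\[
x_\kappa:=r\cdot u,\qquad z_\kappa:=r\cdot\one,\qquad
U_\kappa:=r\cdot b,\qquad V_\kappa:=r\cdot s.
\]
Here $z_\kappa$ is the probability of trade, and $U_\kappa,V_\kappa$ are the agents'
utilities, since there are no side payments. By Lemma \ref{lem:envelope} in the
direction $\one$, $z_\kappa$ is nondecreasing in $\kappa$ and
$U_\kappa-U_0=\int_0^\kappa z_\tau\,d\tau$. Hence, at every $(\theta,\phi)$, the
following limits exist and are equal:
\begin{equation}
\label{eq:Z}
Z:=\lim_{\kappa\downarrow0}z_\kappa=\lim_{\kappa\downarrow0}Q_\kappa,
\qquad\text{where } Q_\kappa:=\frac{U_\kappa-U_0}{\kappa}\in[0,1].
\end{equation}

\begin{lemma}
\label{lem:Zsplit}
The function $Z$ is measurable in each variable and satisfies \eqref{eq:split}.
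\end{lemma}
\begin{proof}
At $\theta=0$, the buyer's utility from every nonempty bundle $T$ is
$\kappa-w(T)<0$, so IR gives $U_\kappa(0,\phi)=0$. Similarly, $V_\kappa(\theta,c)=0$.
By Lemma \ref{lem:envelope}, $x_\kappa$ is nondecreasing in $\theta$ and
nonincreasing in $\phi$, and
\[
U_\kappa(\theta,\phi)=\int_0^\theta x_\kappa(t,\phi)\,dt,\qquad
V_\kappa(\theta,\phi)=\int_\phi^c x_\kappa(\theta,t)\,dt.
\]
Thus $U_\kappa$ and $V_\kappa$ are monotone in each variable. By \eqref{eq:Z}, $Z$
is measurable in each variable.

Adding the two utilities at the point $(t,\phi)$ gives
\begin{equation}
\label{eq:sum}
U_\kappa(t,\phi)+V_\kappa(t,\phi)=(t-\phi)\,x_\kappa(t,\phi)+\kappa\,z_\kappa(t,\phi).
\end{equation}
In particular, $z_\kappa(\cdot,\phi)$ is measurable for $\kappa>0$. We integrate
\eqref{eq:sum} over $t\in[0,\theta]$. The function $x_\kappa$ is bounded and monotone
in each variable, so it is Riemann integrable on rectangles, and exchanging the order
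of integration gives
\[
\int_0^\theta V_\kappa(t,\phi)\,dt=\int_\phi^c U_\kappa(\theta,t)\,dt.
\]
Integration by parts gives
\[
\int_0^\theta(t-\phi)\,x_\kappa(t,\phi)\,dt
=(\theta-\phi)\,U_\kappa(\theta,\phi)-\int_0^\theta U_\kappa(t,\phi)\,dt.
\]
Therefore, for every $\kappa\in[0,1]$,
\[
(\theta-\phi)\,U_\kappa(\theta,\phi)=2\int_0^\theta U_\kappa(t,\phi)\,dt
+\int_\phi^c U_\kappa(\theta,t)\,dt-\int_0^\theta\kappa\,z_\kappa(t,\phi)\,dt.
\]
For $\kappa>0$, subtract the same identity at $0$ and divide by $\kappa$:
\[
(\theta-\phi)\,Q_\kappa(\theta,\phi)=2\int_0^\theta Q_\kappa(t,\phi)\,dt
+\int_\phi^c Q_\kappa(\theta,t)\,dt-\int_0^\theta z_\kappa(t,\phi)\,dt.
\]
All integrands lie in $[0,1]$. By \eqref{eq:Z} and dominated convergence,
\[
(\theta-\phi)\,Z(\theta,\phi)=\int_0^\theta Z(t,\phi)\,dt+\int_\phi^c Z(\theta,t)\,dt.
\]
Since $Z\geq0$, restricting both integrals to $[\phi,\theta]$ gives \eqref{eq:split}.
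\end{proof}

Next we show that, for large $K$, every bundle forces a probability of almost
$\alpha$. The rapid growth of the weights in \eqref{eq:uw} prevents the mechanism
from obtaining the same gain by trading a more valuable bundle less often.

\begin{lemma}
\label{lem:Zatom}
Let $\gamma:=(K/(K-1))^2$. For every nonempty bundle $T$,
\[
\liminf_{\phi\uparrow t_T,\ \theta\downarrow t_T}Z(\theta,\phi)\ \geq\ \alpha/\gamma.
\]
\end{lemma}
\begin{proof}
If $j$ is the largest good in a bundle $S$, then $u(S)\leq K^j\cdot K/(K-1)$ and
$w(S)\geq K^{2j}$. Hence every bundle satisfies
\begin{equation}
\label{eq:square}
w(S)\leq u(S)^2\leq\gamma\,w(S).
\end{equation}
Fix $\phi<t_T<\theta$. Bundle $T$ is feasible for every $\kappa$, and its gain is at
least $(\theta-\phi)u(T)$. The mechanism's gain is at most
$(\theta-\phi)x_\kappa+\kappa$. So the competitive ratio gives
\begin{equation}
\label{eq:xlower}
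x_\kappa\geq\alpha\,u(T)-\kappa/(\theta-\phi).
\end{equation}
The buyer's IR gives $r\cdot w\leq\theta x_\kappa+\kappa$. By Cauchy--Schwarz and
\eqref{eq:square},
\[
x_\kappa^2\ \leq\ z_\kappa\sum_{S\neq\emptyset}r_S\,u(S)^2
\ \leq\ \gamma\,z_\kappa\,(\theta x_\kappa+\kappa).
\]
By \eqref{eq:xlower}, $x_\kappa$ is bounded away from zero for small $\kappa$.
Divide by $x_\kappa$, let $\kappa\downarrow0$, and use \eqref{eq:xlower} again to get
$Z(\theta,\phi)\geq\alpha u(T)/(\gamma\theta)$. As $\theta\downarrow t_T$, this bound
tends to $\alpha u(T)^2/(\gamma w(T))$, which is at least $\alpha/\gamma$ by
\eqref{eq:square}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gs}]
By Lemmas \ref{lem:distinct}, \ref{lem:Zsplit} and \ref{lem:Zatom}, we can apply
Lemma \ref{lem:split} to $Z$ with the $2^M-1$ points $t_T$. It gives
\[
1\ \geq\ Z(c,0)\ \geq\ (2^M-1)\,\alpha/\gamma.
\]
This holds for every transcendental $K>1$, and $\gamma\to1$ as $K\to\infty$.
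\end{proof}

\section{Bayesian incentives}
\label{sec:bayes}
In this section there are no side payments. A \emph{prior} consists of two
independent finitely-supported distributions, on $D_B$ and on $D_S$. The mechanism
may depend on the prior, and it receives reports from the supports. It is \emph{BIC}
if, for every type of each agent, a true report maximizes the expected utility
against a truthful opponent. It is \emph{interim IR} if this expected utility is
nonnegative. The \emph{Bayesian ratio} of the two domains is
\[
\inf_{\text{priors}}\ \ \sup_{\text{BIC, interim IR}}\ \ \frac{\E[G]}{\E[OPT]},
\]
where the infimum is over priors with $\E[OPT]>0$.

The next mechanism is a version, without payments, of the random-offerer mechanism
\citep{BCWZ17,DMSW22}. Its analysis uses threshold menus, as in the study of
delegation \citep{KK18}.

\begin{example}
\label{exm:rm}
Each nonempty bundle $T$ defines two \emph{deals}: trading $T$, and trading one
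uniformly random good from $T$. A \emph{menu} is a set of deals. The
\emph{Random-Menu (RM) mechanism} selects a proposer by a fair coin. The other agent
responds to a menu by taking his best deal in it if its expected utility is
nonnegative, with ties broken in a fixed order; otherwise there is no trade. The
proposer offers the menu that maximizes her expected utility under the prior. The
mechanism makes both choices on behalf of the agents, using their reports.

A true report is optimal for the responder whatever the menu is. By independence,
it is also optimal for the proposer. The responder can refuse and the proposer can
offer the empty menu. So RM is BIC and interim IR.
\end{example}

For submodular agents, RM is exponentially better than the bounds of the previous
sections, and it is optimal up to a constant factor.

\begin{theorem}
\label{thm:bayes}
Suppose there are $M\geq3$ goods, and both domains cover $\Add$ and contain only
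submodular set functions. Then the Bayesian ratio lies between
\[
\frac{1}{32M\log_2(2M)}\qquad\text{and}\qquad\frac{12}{M\lfloor\log_2(M-1)\rfloor}.
\]
\end{theorem}

Both bounds come from counting the orders of magnitude of subset sums. It is known
that a geometrically increasing sequence of subset sums of $M$ numbers has length
$O(M\log M)$, by a lemma of Goemans \citep[see][]{R98}, and that this is tight, by an
example of Goldmann \citep[see][]{GGJ17}. The next two lemmas are forms of these
facts, and we include proofs for completeness. The first uses a counting argument
\citep[compare][]{Mo01}. The second follows the coin-weighing construction of \citet{L71}.

\begin{lemma}
\label{lem:few}
Let $v$ be additive on $M\geq2$ goods. Its positive values are covered by at most
$4M$ intervals of the form $[a,Ma)$ with $a>0$.
\end{lemma}
\begin{proof}
Let $a_1$ be the least positive value of $v$, and let $a_{i+1}$ be the least value
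that is at least $Ma_i$, for as long as one exists. The resulting intervals
$[a_i,Ma_i)$, $i=1,\dots,q$, cover all positive values. Write $a_i=v(T_i)$.

Since $(M-1)\sum_{j<i}a_j\leq a_i-a_1<a_i$, the $M^q$ sums $\sum_i n_ia_i$ with
$n_i\in\{0,\dots,M-1\}$ are distinct. So the corresponding combinations of the
incidence vectors of the $T_i$ are distinct. They lie in $\{0,\dots,qM-1\}^M$, hence
$M^q\leq(qM)^M$. With $\rho:=q/M$ this reads $M^{\rho-2}\leq\rho$, which forces
$\rho\leq4$.
\end{proof}

\begin{lemma}
\label{lem:many}
For every $k\geq1$, there is an additive vector $s$ on $2^k$ goods and a sequence of
$k2^{k-1}$ bundles whose values are positive and grow by a factor of at least $3/2$
at each step.
\end{lemma}
\begin{proof}
Identify the goods with the subsets $X\subseteq\{1,\dots,k\}$. List the nonempty
subsets as $A_1,A_2,\dots$ in order of nondecreasing size. For a large number $L$,
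define the additive vectors
\[
\mu_i(T):=\sum_{X\in T,\ X\subseteq A_i}(-1)^{|A_i\setminus X|},
\qquad s:=\sum_i L^i\mu_i.
\]
For each $i$ and each $\ell\in\{0,\dots,|A_i|-1\}$, choose a family $F_{i,\ell}$ of
$2^\ell$ sets $Y\subseteq A_i$ with $|A_i\setminus Y|$ even. Let
$T_{i,\ell}:=\{X: X\cap A_i\in F_{i,\ell}\}$. Then $\mu_i(T_{i,\ell})=2^\ell$.

If $j>i$, there is an element of $A_j\setminus A_i$. Toggling it in $X$ pairs off
the terms of $\mu_j(T_{i,\ell})$ with opposite signs, so $\mu_j(T_{i,\ell})=0$. Thus
$s(T_{i,\ell})=L^i(2^\ell+O(1/L))$ as $L\to\infty$. For large $L$, the bundles in
lexicographic order of $(i,\ell)$ have the required growth. Their number is
$\sum_i|A_i|=k2^{k-1}$.
\end{proof}

The last lemma turns such a sequence into a hard prior. It adapts the chain of buyer
deviations in \citet{SH17}, with probabilities of the familiar equal-revenue form.

\begin{lemma}
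\label{lem:prior}
Let $s,f$ be utility vectors, with $f\leq1$ on all options. Suppose options
$1,\dots,n$ satisfy $f_i=1$ and $0<s_1<\dots<s_n$, and interpret $s_{n+1}$ as $\infty$
in the formulas below. Suppose $D_S$ contains a positive multiple of $s$, and $D_B$
contains $\delta(f-s/s_i)$ for all $i\leq n$ and all sufficiently small $\delta>0$.
Then the Bayesian ratio is at most
\[
\Big(\sum_{i=1}^n(1-s_i/s_{i+1})\Big)^{-1}.
\]
\end{lemma}
\begin{proof}
The statement is unchanged by scaling $s$, so assume $s\in D_S$. Let the seller's
vector be $s$ with certainty. Let the buyer's vector be $\delta(f-s/s_i)$, called
type $i$, with probability $q_i:=s_1(1/s_i-1/s_{i+1})$. For type $i$, option $i$ is
feasible and has gain $s_i$. So $\E[OPT]\geq s_1\sum_i(1-s_i/s_{i+1})$.

Take any BIC and interim-IR mechanism, and let $r^i$ be its outcome for type $i$.
Put $W_i:=r^i\cdot(f-s/s_i)$ for $i\leq n$, and $W_{n+1}:=r^n\cdot f\leq1$. Then
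\[
W_{i+1}\ \geq\ W_i+(1/s_i-1/s_{i+1})\ r^i\cdot s.
\]
For $i<n$ this holds because type $i+1$ can report type $i$, and for $i=n$ it is an
identity. IR gives $W_1\geq0$. Summing over $i$ shows that the seller's expected
utility $\sum_i q_i\,r^i\cdot s$ is at most $s_1$. The buyer's expected utility is
$O(\delta)$, uniformly over all mechanisms. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
For the upper bound, let $k:=\lfloor\log_2(M-1)\rfloor$. Apply Lemma \ref{lem:many}
to $2^k$ of the goods, and let $s$ be zero on the others. Choose one of the other
goods, add it to every bundle of the sequence, and let $f(T)$ be $1$ if $T$ contains
this good and $0$ otherwise. Both $s$ and $f$ are additive, so Lemma \ref{lem:prior}
applies. Its sum has $k2^{k-1}\geq kM/4$ terms, each at least $1/3$.

For the lower bound we analyze RM. Fix the seller's vector $s$, and let
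$\hat s(T):=\sum_{j\in T}s(\{j\})$. By submodularity, $s(T)\leq\hat s(T)$. For each
$T$ with $s(T)>0$, let $d(T)$ be the deal that the seller prefers among the two deals
defined by $T$. Her utility from it is
\[
y(T):=\max\big(s(T),\ \hat s(T)/|T|\big)\ \in\ \big[\hat s(T)/M,\ \hat s(T)\big].
\]
If $b(T)\geq0$, then both deals give the buyer nonnegative utility, since $b$ is
submodular too.

For each integer $\ell$, form the menu of all $d(T)$ with
$2^\ell\leq y(T)<2^{\ell+1}$. By Lemma \ref{lem:few} applied to $\hat s$, the numbers
$y(T)$ lie in at most $4M$ intervals of the form $[a/M,Ma)$. Each of these meets at
most $2\log_2(2M)$ intervals $[2^\ell,2^{\ell+1})$. So at most
$\Lambda:=8M\log_2(2M)$ of the menus are nonempty. None of them ever gives the seller
negative utility.

Given $b$, let $OPT_S$ be the largest value of $s$ on a feasible bundle. Suppose it is
positive and attained at $T$. When offered the menu containing $d(T)$, the buyer
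accepts some deal, and the seller gets at least $y(T)/2\geq OPT_S/2$. Summing over the
menus and averaging over $b$, the best menu gives the seller at least
$\E_b[OPT_S]/(2\Lambda)$.

The same argument applies when the buyer proposes, with $OPT_B$ defined in the same
way. The responder's utility is nonnegative and $OPT\leq OPT_B+OPT_S$. Hence
$\E[G]\geq\E[OPT]/(4\Lambda)$.
\end{proof}

\begin{remark}
\label{rem:bayes}
Both upper bounds of \citet{SH17} hold for the Bayesian ratio. For $N$ options with
unrestricted utilities, apply Lemma \ref{lem:prior} with $f=\one$ and $s_i=K^i$, and
let $K\to\infty$, to get $1/N$. With $f=\one$ and $s_i=i$, all the vectors involved
have decreasing marginal returns along $0,1,\dots,N$, and the bound is
$1/H_N$, where $H_N=\sum_{i=1}^N1/i$.
\end{remark}

\section{Bilateral Trade}
\label{sec:bilateral}
We return to Example \ref{exm:goods}, with arbitrary positive prices. Any two utility
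vectors $b,s$ are induced by the set functions
\begin{equation}
\label{eq:valuations}
\beta(X)=p(X)+b(X),\qquad\sigma(X)=p(X)+s(\MM\setminus X)-s(\MM).
\end{equation}
These vanish on $\emptyset$, and they are strictly increasing when $b$ and $s$ are
sufficiently short. This has three consequences.
\begin{itemize}
\item The additive valuations of either agent induce a domain that covers $\Add$.
\item The gross-substitute valuations of the buyer induce a domain that covers
$\Add^+$. Indeed, for short $b\in\Add^+$, $\beta$ is an additive valuation plus the
unit-demand valuation $\kappa\one$. Unit-demand valuations are gross-substitute, and
adding an additive function only shifts the prices in the demand correspondence.
\item Submodular valuations induce submodular utility vectors, since submodularity
is preserved by complementing the argument and by adding an additive function.
\end{itemize}
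We also use the standard inclusions: additive valuations are gross-substitute,
gross-substitute valuations are submodular \citep{GS99}, and submodular valuations
are subadditive.

\begin{corollary}
\label{cor:dsic}
Consider $M$ kinds of goods with fixed positive prices.
\begin{itemize}
\item If both agents range over the additive valuations, the best competitive ratio
of a DSIC, IR and WBB mechanism is exactly $1/2^{M-1}$. It is attained with no side
payments.
\item If the buyer's class contains all gross-substitute valuations and the seller's
class contains all additive valuations, the best competitive ratio of a DSIC and IR
mechanism with no side payments is exactly $1/(2^M-1)$. With WBB side payments it is
at most $1/2^{M-1}$.
\end{itemize}
\end{corollary}
\begin{proof}
The upper bounds are Theorems \ref{thm:additive} and \ref{thm:gs}. The matching
mechanisms are in Examples \ref{exm:rp} and \ref{exm:ur}.
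\end{proof}

\begin{remark}
\citet{SH17} do not impose IR explicitly. Without side payments, it can be dropped
from Corollary \ref{cor:dsic} too. A mechanism with a positive ratio cannot trade when
every nonempty bundle has negative reported gain. The seller can bring this about by
reporting a large additive valuation. The buyer can do so by reporting $\beta=0$,
provided that $\sigma$ is strictly increasing. So DSIC implies IR at all the profiles
used in our proofs.
\end{remark}

\begin{remark}
\citet{SH17} observe that additive agents can trade each good separately. That rule
is optimal if each traded good must be acceptable on its own. It has no positive ratio
against $OPT$, which requires only the bundle to be acceptable. For example, take two
goods priced at $2$ each, with buyer values $(4,1)$ and seller values $(3,0)$. Neither
good is feasible alone, but trading both gives each agent a utility of $1$.
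\end{remark}

\begin{corollary}
\label{cor:bayes}
Consider $M\geq3$ kinds of goods with fixed positive prices and no side payments.
\begin{itemize}
\item If each agent ranges over the additive, the gross-substitute or the submodular
valuations, the Bayesian ratio is $\Theta(1/(M\log M))$.
\item If both agents range over the subadditive valuations, the Bayesian ratio lies
between $1/(2^M-1)$ and $1/(2^{M-1}-1)$.
\end{itemize}
\end{corollary}
\begin{proof}
The first part is Theorem \ref{thm:bayes}. In the second part, UR gives the lower bound.

For the upper bound, let $T_1,\dots,T_n$ be the $n=2^{M-1}-1$ bundles other than $\MM$
that contain good $1$. For $K>1$, put $s(T_i):=K^i$, and $s(T):=-K^n$ for every other
nonempty bundle. Put $f(\MM):=-K^n$, and $f(T):=1$ for every other nonempty bundle. We
check that small multiples of the vectors in Lemma \ref{lem:prior} give subadditive
valuations in \eqref{eq:valuations}. These valuations are monotone and $p$ is
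additive. So it suffices to check the perturbations of $p$ on disjoint nonempty sets
$X,Y$, where we may assume $1\notin Y$.

For the buyer, let $b=f-s/K^i$ and $\lambda=K^{n-i}$. Then $b=1+\lambda$ on nonempty
bundles without good $1$, $b\in[1-\lambda,1]$ on $T_1,\dots,T_n$, and $b(\MM)\leq0$.
If $1\notin X$, then $b(X\cup Y)=b(X)=b(Y)>0$. If $1\in X$, then
$b(X\cup Y)\leq1$ and $b(X)+b(Y)\geq2$.

For the seller, let $g(X)=s(\MM\setminus X)-s(\MM)$. Then $g\in[K^n,2K^n]$ on nonempty
bundles without good $1$, and $g\in[0,K^n]$ on bundles with good $1$. If $1\notin X$,
then $g(X\cup Y)\leq2K^n\leq g(X)+g(Y)$. If $1\in X$, then
$g(X\cup Y)\leq K^n\leq g(X)+g(Y)$.

So Lemma \ref{lem:prior} applies, and its bound tends to $1/n$ as $K\to\infty$.
\end{proof}

\section{Conclusion}
At fixed prices and without side payments, knowing that the agents have
gross-substitute valuations does not improve the worst-case guarantee of a
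dominant-strategy mechanism. Knowing that they are additive improves it by a factor
of less than two. With Bayesian incentives, submodularity reduces the loss from
exponential to $\Theta(M\log M)$, while subadditivity does not.

Two questions remain.

1. For gross-substitute agents and WBB side payments, we have placed the best DSIC
ratio only between $1/(2^M-1)$ and $1/2^{M-1}$. Lemma \ref{lem:Zsplit} differentiates
an identity that becomes an inequality under WBB. Can side payments close part of
this gap?

2. RM is individually rational only in expectation, since a random good from an
acceptable bundle may be unacceptable. Can submodular agents obtain a Bayesian ratio
of order $1/(M\log M)$ if every realized trade must be feasible?

\end{document}
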